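# The Chvátal Rank of Stable Multi-Set Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stable multi-set assigns non-negative integers to the vertices of a graph, subject to integer bounds on the vertices and edges. Koster and Zymolka gave an odd cycle criterion for the linear relaxation to have Chvátal rank 0. In this paper we treat all ranks. The bounds single out certain subgraphs, called tight graphs, and the rank of the relaxation equals the largest rank of the fractional stable set polytope of a tight graph. The proof shows that all iterated Chvátal closures commute with intersection with integer boxes, for every integer system whose rows have absolute sum at most two.

Tight graphs also determine the facets of the stable multi-set polytope, and they decide whether the odd cycle system is totally dual integral. For rank 0, we show that the earlier criterion needs an additional condition on chords. Testing integrality of the relaxation turns out to be coNP-complete, even with maximum degree three and all bounds in {1, 2}.

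## 1 Introduction

Stable multi-sets were introduced by Koster and Zymolka [15] as an integer version of stable sets. Their central result, Corollary 5.9 of [15], is a criterion in terms of the graph and its bounds for the linear relaxation to be integral, that is, to have Chvátal rank 0. They expected that results depending on the actual bounds should also hold for rank 1. To our knowledge, the strongest result for rank 1 is that of Gijswijt and Schrijver [12], whose condition concerns the graph alone.

This paper gives a necessary and sufficient condition for every rank and all integer bounds. The relaxation has rank at most $k$ if and only if the fractional stable set polytopes of all its *tight graphs* do (Theorem 5.1). For $k=0$ these graphs have to be bipartite, and for $k=1$ they have to be t-perfect. Thus the question for multi-sets is reduced exactly to the question for ordinary stable sets, which it contains as a special case.

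Section 2 recalls Chvátal closures and earlier work. In Section 3 we define tight graphs and show by an example that the criterion of [15] is not necessary as stated. Section 4 contains the main step, a reduction of Chvátal closures to unit cubes. In Section 5 we derive the rank formula, characterize total dual integrality and the facets, and prove that integrality is hard to test. Section 6 compares the results with what was known.

All graphs are finite and simple. We write $G[W]$ for an induced subgraph and $N(\cdot)$ for neighborhoods. For $x\in\mathbb R^V$ and $W\subseteq V$, let $x_W$ be the restriction of $x$ and $x(W)=\sum_{v\in W}x_v$. Unit vectors are denoted by $e^v$ and incidence vectors by $\chi^S$. An *integer box* is a set $\{t: p\le t\le q\}$ with $p,q\in\mathbb Z^V$. We put
$$F(x)=\{v: x_v\notin\mathbb Z\},\qquad B(x)=\{t:\lfloor x\rfloor\le t\le\lceil x\rceil\},$$
and call $x$ *half-integral* if $2x$ is integral.

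## 2 Preliminaries: Chvátal Closures and the Stable Set Polytope

Let $P$ be a rational polyhedron and $P^{(0)}=P$. The closure $P^{(k+1)}$ consists of all $t\in P^{(k)}$ that satisfy $ct\le\lfloor\delta\rfloor$ whenever $c$ is integral and $ct\le\delta$ is valid for $P^{(k)}$. These closures reach the integer hull after finitely many steps [2, 18]. The number of steps is the *Chvátal rank* $\operatorname{rk}(P)$. Hence $\operatorname{rk}(P)\le k$ if and only if $P^{(k)}=P^{(k+1)}$. If $f$ is an affine map with integer coefficients, then pulling back cuts along $f$ shows
$$f(P)\subseteq Q\quad\Longrightarrow\quad f(P^{(k)})\subseteq Q^{(k)}\ \text{ for all }k. \tag{1}$$

For a graph $H$, let
$$\mathrm{FRAC}(H)=\{y\in[0,1]^{V(H)}: y_v+y_w\le1\ \ \forall vw\in E(H)\}.$$
Its integer hull is $\mathrm{STAB}(H)$, and we abbreviate its rank by $\operatorname{rk}(H)$. This rank is 0 exactly for bipartite graphs. The first closure is given by the odd cycle inequalities [10], so $\operatorname{rk}(H)\le1$ means that $H$ is *t-perfect*. The ranks of the complete graphs are unbounded [2, 3].

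We call $H$ *strongly t-perfect* if the inequalities of $\mathrm{FRAC}(H)$ and the odd cycle inequalities form a totally dual integral (TDI) system. (The term has a narrower meaning in [15].) A TDI system with integer right hand sides defines an integral polyhedron [7].

Gerards and Schrijver [10] proved that odd cycle inequalities suffice for stable multi-sets if the graph has no subdivision of $K_4$ in which all four triangles become odd cycles. Gerards and Shepherd [11] showed that all subgraphs of a graph are t-perfect if and only if it contains no *bad $K_4$*, that is, no subdivision of $K_4$ which fails to be t-perfect. Such graphs are strongly t-perfect (Schrijver [19]). Gijswijt and Schrijver [12] extended this total dual integrality to arbitrary bounds.

Our method builds on the persistency theorem of Nemhauser and Trotter [17]. Fiorini, Joret, Weltge and Yuditsky [8] showed that an optimal stable multi-set can be found by rounding an optimal extreme point of the relaxation, which leaves a stable set problem on the tight edges. Kimura and Nakayama [14] extended the rounding to all systems with at most two coefficients $\pm1$ per row. The integer solutions of such systems also form integrally convex sets [13]. These results localize the integer hull. What we add is that every intermediate closure localizes as well.

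## 3 Problem Description

An instance $(G,\alpha,\beta)$ consists of a graph $G=(V,E)$ on $n$ vertices and integer bounds $\alpha_v$ and $\beta_{vw}$. The *model inequalities*
$$0\le t_v\le\alpha_v\quad(v\in V),\qquad t_v+t_w\le\beta_{vw}\quad(vw\in E)$$
define a polytope $T_{LP}$ with integer hull $T_{IP}$. Throughout we assume $\alpha_v\ge1$ and $\beta_{vw}\ge\max\{\alpha_v,\alpha_w\}$. This can be arranged by lowering redundant vertex bounds and deleting variables fixed to zero. An instance is *irreducible*, in the sense of [15], if moreover $\beta_{vw}<\alpha_v+\alpha_w$ for all edges and every vertex $v$ has a neighbor $w$ with $\beta_{vw}=\alpha_w$.

For an odd cycle $C$, let $\beta(C)$ be the sum of its edge bounds. The *odd cycle inequality* is $t(C)\le\lfloor\beta(C)/2\rfloor$. We denote the system of all model and odd cycle inequalities by $\Sigma(G,\alpha,\beta)$.

**Definition 3.1** *A* level *is a pair $(W,\ell)$ with $W\subseteq V$ and $\ell\in\mathbb Z^W$ such that*
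$$0\le\ell_v\le\alpha_v-1\quad(v\in W),\qquad \ell_v+\ell_w+1\le\beta_{vw}\quad(vw\in E(G[W])).$$
*Its* tight graph *$H(W,\ell)$ has vertex set $W$ and contains those edges of $G[W]$ for which $\ell_v+\ell_w+1=\beta_{vw}$.*

If all bounds are one, the tight graphs are the induced subgraphs of $G$. In general they need not be induced. An odd cycle $C$ of $H(W,\ell)$ satisfies
$$\lfloor\beta(C)/2\rfloor=\ell(C)+\lfloor|C|/2\rfloor. \tag{2}$$

For an odd cycle $C=v_1\dots v_{2r+1}$ of $G$, exactly one vector $x^C\in\mathbb R^C$ makes all edges of $C$ tight. With cyclic indices, it is
$$x^C_{v_i}=\tfrac12\beta(C)-\sum_{j=1}^r\beta_{v_{i+2j-1}v_{i+2j}} .$$
In this notation, Corollary 5.9 of [15] states that an irreducible instance has $T_{LP}=T_{IP}$ if and only if every odd cycle $C$ has $\beta(C)$ even or $x^C_v>\alpha_v$ for some $v\in C$. The condition is sufficient, but chords can make it unnecessary.

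**Example 3.2** Take the cycle $C=v_1\dots v_5$ with the chord $v_1v_3$. Let $\alpha=(2,1,2,1,1)$, let $\beta_{v_4v_5}=1$, and let all other edge bounds be 2. The instance is irreducible. We have $\beta(C)=9$ and $x^C=(\frac32,\frac12,\frac32,\frac12,\frac12)\le\alpha$, so the condition fails.

However, a tight graph containing both edges at $v_2$ would need $\ell_{v_1}=\ell_{v_3}=1$, which the chord forbids. Since $G-v_2$ is a 4-cycle, all tight graphs are bipartite. Theorem 5.1 below therefore gives $T_{LP}=T_{IP}$.

## 4 Reduction to Unit Cubes

In this section we work with the wider class of systems studied in [10]. A polyhedron $P\subseteq\mathbb R^V$ is *bidirected* if it is given by finitely many inequalities $at\le a_0$ with $a,a_0$ integral and $1\le\sum_v|a_v|\le2$. For $W\subseteq V$, let $P[W]\subseteq\mathbb R^W$ be defined by those inequalities that involve only variables in $W$. We first collect some elementary facts.

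**Lemma 4.1** *Let $P$ be bidirected, $x\in P$, $W=F(x)$ and $I=V\setminus W$.*

*(i) $(P\cap B(x))^{(k)}=\{x_I\}\times(P[W]\cap B(x_W))^{(k)}$ for all $k$.*

*(ii) Let $x$ maximize $ct$ over $P$. Then $c_I$ is a non-negative combination of left hand sides of inequalities of $P[I]$ that are tight at $x$, and the same holds for $c_W$ and $P[W]$. In particular, $c_It_I\le c_Ix_I$ is valid for $P$.*

*(iii) If $x$ is an extreme point, then $x$ is half-integral.*

**Proof.** An inequality with one variable in $W$ and one in $I$ has coefficients $\pm1$, so it is not tight at $x$. After fixing $t_I=x_I$, it becomes an integer bound on the other variable. Hence it holds on all of $B(x)$, as do the inequalities of $P[I]$. This proves (i) for $k=0$. For general $k$, apply (1) to the maps $t\mapsto t_W$ and $y\mapsto(x_I,y)$.

By linear programming duality, $c$ is a non-negative combination of tight rows. None of them meets both $I$ and $W$, which gives (ii).

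For (iii), put $d_v=1$ if the fractional part of $x_v$ lies in $(0,\frac12)$, put $d_v=-1$ if it lies in $(\frac12,1)$, and put $d_v=0$ otherwise. Every tight row $a$ satisfies $ad=0$. So $x\pm\varepsilon d\in P$ for small $\varepsilon>0$, and $d=0$. ■

Let $\tau_x(t)$ be the point of $B(x)$ nearest to $t$, obtained by truncating each coordinate. Kimura and Nakayama [14] apply this map to integer points. We need it for fractional points too.

**Lemma 4.2** *Let $P$ be bidirected, let $x\in P$ be half-integral, and let $t\in P$. Then $\tau_x(t)\in P$. Moreover, $at\le a\tau_x(t)$ for every inequality $at\le a_0$ of $P[F(x)]$ that is tight at $x$.*

**Proof.** By Lemma 4.1(i), only the inequalities of $P[F(x)]$ have to be checked. If such an inequality is not tight at $x$, its slack is at least $\frac12\sum_v|a_v|$, and it holds on all of $B(x)$.

If it is tight, then $\sum_v|a_v|=2$. Write $a(t-x)=d_1+d_2\le0$, where each $d_i$ has the form $\pm(t_v-x_v)$. Then $a(\tau_x(t)-x)=\varphi(d_1)+\varphi(d_2)$, where $\varphi$ is truncation to $[-\frac12,\frac12]$. The function $\varphi$ is non-decreasing and 1-Lipschitz, and $d_1\le-d_2$. Thus
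$$0\le\varphi(-d_2)-\varphi(d_1)\le-d_2-d_1 .$$
Since $\varphi$ is odd, this says $at\le a\tau_x(t)\le a_0$. ■

The map $\tau_x$ is not affine, so (1) does not apply to it. We show that it respects the closures by an induction that alternates with the following statement:
$$(P\cap B)^{(k)}=P^{(k)}\cap B\quad\text{for all bidirected $P$ and all integer boxes $B$, in every dimension.}\tag{$L_k$}$$

**Lemma 4.3** *Suppose that $(L_k)$ holds. If $P$ is bidirected and $x\in P$ is half-integral, then $\tau_x(P^{(k)})\subseteq(P\cap B(x))^{(k)}$.*

**Proof.** Let $t\in P^{(k)}$, $s=\tau_x(t)$ and $U=F(s)$. A coordinate changed by the truncation becomes integral, so $s_U=t_U$. By (1) we have $t_U\in P[U]^{(k)}$. Hence $(L_k)$ gives
$$s_U\in(P[U]\cap B(s_U))^{(k)}.$$
Lemma 4.2 shows $s\in P$, and then Lemma 4.1(i) shows $s\in(P\cap B(s))^{(k)}$. The claim follows from $B(s)\subseteq B(x)$. ■

**Theorem 4.4** *For every bidirected polyhedron $P$, every integer box $B$ and every $k\ge0$,*
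$$(P\cap B)^{(k)}=P^{(k)}\cap B.$$

**Proof.** The inclusion "$\subseteq$" and the case $k=0$ are clear. Assume $(L_k)$, put $Q=P\cap B$, and let $t\in P^{(k+1)}\cap B$. Then $t\in Q^{(k)}$. Let $c$ be integral and let $cs\le\delta$ hold for all $s\in Q^{(k)}$. We have to show $ct\le\lfloor\delta\rfloor$.

Let $x$ be an extreme point of the bidirected polytope $Q$ that maximizes $c$ over $Q$. It is half-integral. Put $W=F(x)$ and $I=V\setminus W$. Lemma 4.1(ii), applied to $Q$, gives
$$c_It_I\le c_Ix_I. \tag{3}$$
It also expresses $c_W$ by inequalities of $Q[W]$ that are tight at $x$. No inequality of $B$ is tight in a fractional coordinate, so all of these belong to $P[W]$.

Now let $s\in P^{(k)}$ be arbitrary. Since $B(x)\subseteq B$, Lemma 4.3 gives $\tau_x(s)\in Q^{(k)}$. Together with Lemma 4.2 we obtain
$$c_Ix_I+c_Ws_W\le c\,\tau_x(s)\le\delta .$$
So $c_Ws_W\le\delta-c_Ix_I$ is valid for all of $P^{(k)}$. As $c_Ix_I$ is an integer and $t\in P^{(k+1)}$, we conclude $c_Wt_W\le\lfloor\delta\rfloor-c_Ix_I$. Adding (3) proves $(L_{k+1})$. ■

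**Corollary 4.5** *Every non-empty bidirected polyhedron satisfies $\operatorname{rk}(P)=\max_{x\in P}\operatorname{rk}(P\cap B(x))$.*

**Proof.** The boxes $B(x)$ cover $P$. By Theorem 4.4, $P^{(k)}=P^{(k+1)}$ holds if and only if the corresponding equation holds for every $P\cap B(x)$. ■

Theorem 4.4 fails for rows of absolute sum three. The triangle $\{t\ge0: t_1+2t_2\le2\}$ is integral and contains $(1,\frac12)$. After intersecting with the unit square, this point is removed by the cut $t_1+t_2\le1$.

## 5 The Stable Multi-Set Polytope

### 5.1 Chvátal rank

We can now describe all closures of $T_{LP}$. This is the main result of the paper.

**Theorem 5.1** *Let $(G,\alpha,\beta)$ be an instance and $k\ge0$.*

*(i) Let $t\in T_{LP}$, $W=F(t)$ and $\ell=\lfloor t_W\rfloor$. Then $(W,\ell)$ is a level, and*
$$t\in T_{LP}^{(k)}\iff t_W-\ell\in\mathrm{FRAC}(H(W,\ell))^{(k)}.$$

*(ii) The Chvátal rank of the relaxation is*
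$$\operatorname{rk}(T_{LP})=\max\{\operatorname{rk}(H): H\text{ is a tight graph of }(G,\alpha,\beta)\}.$$

**Proof.** We have $0\le\ell_v<t_v\le\alpha_v$ on $W$, and $\ell_v+\ell_w<\beta_{vw}$ on the edges of $G[W]$. So $(W,\ell)$ is a level. Let $H$ be its tight graph. The edges of $G[W]$ outside $H$ have $\beta_{vw}\ge\ell_v+\ell_w+2$. Their inequalities hold on all of $B(t_W)$, as do the bounds on single variables. Hence
$$T_{LP}[W]\cap B(t_W)=\ell+\mathrm{FRAC}(H). \tag{4}$$
Part (i) follows from Theorem 4.4, Lemma 4.1(i) and (1).

Likewise, $T_{LP}\cap B(t)$ has rank $\operatorname{rk}(H)$. Every level $(W,\ell)$ arises from a point of $T_{LP}$, namely the point with coordinates $\ell_v+\frac12$ on $W$ and 0 elsewhere. So (ii) follows from Corollary 4.5. ■

For rank 0 we obtain the criterion of [15] with one further alternative. The effect of chords on individual cycle inequalities was studied by Koster and Zymolka in [16].

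**Corollary 5.2** *$T_{LP}=T_{IP}$ if and only if every odd cycle $C$ of $G$ has at least one of the following properties:*

*(a) $\beta(C)$ is even;*

*(b) $x^C_v>\alpha_v$ for some $v\in C$;*

*(c) $x^C_v+x^C_w>\beta_{vw}$ for some chord $vw$ of $C$.*

**Proof.** By Theorem 5.1, it suffices to show that $C$ lies in a tight graph exactly if (a)–(c) all fail. If $C$ lies in $H(W,\ell)$, then $x^C_v=\ell_v+\frac12$ on $C$, and all three fail.

Conversely, let all three fail. Then $\ell_v=x^C_v-\frac12$ is an integer with $\ell_v\le\alpha_v-1$. For a neighbor $w$ of $v$ on $C$ we have $x^C_v=\beta_{vw}-x^C_w>\beta_{vw}-\alpha_w\ge0$, so $\ell_v\ge0$. Since (c) fails, $(C,\ell)$ is a level, and its tight graph contains the cycle. ■

**Corollary 5.3** *The model and odd cycle inequalities describe $T_{IP}$ if and only if every tight graph is t-perfect.*

**Proof.** The odd cycle inequalities are valid for $T_{LP}^{(1)}$. Conversely, let $t\in T_{LP}$ satisfy them, and define $(W,\ell)$ as in Theorem 5.1(i). By (2), $t_W-\ell$ satisfies the odd cycle inequalities of $H(W,\ell)$, so $t\in T_{LP}^{(1)}$. Thus $\Sigma(G,\alpha,\beta)$ describes $T_{LP}^{(1)}$, and Theorem 5.1(ii) applies. ■

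**Corollary 5.4** *For a fixed graph $G$, the maximum of $\operatorname{rk}(T_{LP})$ over all $\alpha,\beta$ equals the maximum of $\operatorname{rk}(H)$ over all subgraphs $H$ of $G$. It is attained with $\alpha\equiv1$ and edge bounds in $\{1,2\}$.*

**Proof.** Every tight graph is a subgraph. A given subgraph $H$ is tight if $\alpha\equiv1$ and $\beta$ is 1 on $E(H)$ and 2 elsewhere. ■

Del Pia [5] proved that polytopes in $[0,1]^n$ have rank $O(n^2)$. By Corollary 4.5, this bound extends to all bidirected polyhedra. In particular, $\operatorname{rk}(T_{LP})=O(n^2)$, however large the bounds are.

### 5.2 Total dual integrality

Next we decide when $\Sigma(G,\alpha,\beta)$ is TDI. Following [4], a vector is *edge-induced* for $H$ if it is a non-negative combination of the vectors $e^v+e^w$ with $vw\in E(H)$. Let $s(H,c)$ be the maximum $c$-weight of a stable set in $H$. The first lemma is essentially the reduction of [8].

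**Lemma 5.5** *(i) If $c\in\mathbb R^W$ is edge-induced for $H=H(W,\ell)$, then $\max_{t\in T_{IP}}ct_W=c\ell+s(H,c)$.*

*(ii) Let $c\in\mathbb R^V$ and let $x$ be a half-integral maximizer of $c$ over $T_{LP}$. Put $W=F(x)$, $I=V\setminus W$, $\ell=\lfloor x_W\rfloor$ and $H=H(W,\ell)$. Then $c_W$ is edge-induced for $H$, and*
$$\max_{t\in T_{IP}}ct=c_Ix_I+c_W\ell+s(H,c_W).$$

**Proof.** For (i), let $x$ have coordinates $\ell_v+\frac12$ on $W$ and 0 elsewhere. By (4) and Lemma 4.1(i), the integer points of $T_{LP}\cap B(x)$ are the vectors $\ell+\chi^S$ with $S$ stable in $H$, extended by zeros. By Lemma 4.2, $\tau_x$ maps each integer point of $T_{LP}$ to one of these without decreasing $ct_W$.

In (ii), Lemma 4.1(ii) and part (i) give the first claim and the upper bound. The bound is attained by a point $(x_I,\ell+\chi^S)$. ■

**Lemma 5.6** *If $c$ is integral in Lemma 5.5(ii), then $c_It_I\le c_Ix_I$ is a sum of inequalities of $\Sigma(G,\alpha,\beta)$, with repetitions allowed.*

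**Proof.** By Lemma 4.1(ii) and Carathéodory's theorem, $c_I$ is a non-negative combination of linearly independent tight rows of $T_{LP}[I]$. Suppose that $p$ of them have fractional multipliers, and that these involve $q$ variables. Independence gives $p\le q$. Since $c$ is integral, each of the $q$ variables occurs in at least two of the $p$ rows.

Counting occurrences shows that these rows are edges forming disjoint cycles. The cycles are odd by independence, so all fractional parts equal $\frac12$. For each such cycle $C$, lower the multipliers by $\frac12$ and add the odd cycle inequality. It is tight at $x$, because $\beta(C)/2=x(C)$ is an integer. ■

**Lemma 5.7** *Let $H$ be strongly t-perfect, and let $c$ be integral and edge-induced for $H$. Then $cy\le s(H,c)$ is a sum of edge and odd cycle inequalities of $H$.*

**Proof.** Call singletons, edges and odd cycles $C$ *pieces*, with costs $1$, $1$ and $\lfloor|C|/2\rfloor$. By assumption, some family of pieces of cost $s(H,c)$ covers each vertex $v$ at least $c_v$ times, and no such family is cheaper. A vertex can be removed from a piece without raising the cost, since the rest of an odd cycle has a perfect matching. So we may require that each $v$ is covered exactly $c_v$ times. Choose such a family with as few singletons as possible, and suppose that it contains a singleton $\{r_0\}$.

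Let $S$ be a stable set of weight $s(H,c)$. Each piece of the family contains as many vertices of $S$ as its cost. Let $R$ be the set of end vertices of walks
$$r_0,u_1,r_1,\dots,u_j,r_j\qquad(j\ge0)$$
in $H$ in which every edge $u_ir_i$ belongs to the family. Induction along the walk gives $R\subseteq S$. Hence $N(R)\cap S=\emptyset$, and no singleton of the family lies in $N(R)$.

Suppose that a cycle $C$ of the family contains some $u\in N(R)$. Take a shortest walk as above with $r_j$ adjacent to $u$. Its pieces $u_ir_i$ are distinct. Replace them, together with $\{r_0\}$ and $C$, by the edges $r_0u_1,\dots,r_{j-1}u_j,r_ju$ and a perfect matching of $C-u$. This preserves cost and coverage and removes a singleton, a contradiction.

So every piece of the family that meets $N(R)$ is an edge, and its other end lies in $R$. Because of $\{r_0\}$, this gives $c(R)>c(N(R))$. That is impossible for an edge-induced $c$ and a stable set $R$. ■

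**Theorem 5.8** *$\Sigma(G,\alpha,\beta)$ is TDI if and only if every tight graph is strongly t-perfect.*

**Proof.** By [7] and weak duality, the system is TDI exactly if, for every integral $c$, the inequality $ct\le\max_{z\in T_{IP}}cz$ is a sum of its inequalities.

For sufficiency, choose an optimal extreme point $x$ of $T_{LP}$ and use the notation of Lemma 5.5(ii). Apply Lemma 5.7 to $c_W$ and substitute $y=t_W-\ell$. By (2), this writes $c_Wt_W\le c_W\ell+s(H,c_W)$ as a sum of inequalities of $\Sigma(G,\alpha,\beta)$. Adding the sum from Lemma 5.6 gives the claim.

For necessity, let $H=H(W,\ell)$ and $c\in\mathbb Z^W$. Lemmas 5.5(ii) and 5.6, applied to the instance $(H,1,1)$, reduce the task to an edge-induced vector on an induced subgraph of $H$. Such a subgraph is again tight, so we may assume that $c$ is edge-induced for $H$.

By Lemma 5.5(i), $ct_W\le c\ell+s(H,c)$ is then a sum of inequalities of $\Sigma(G,\alpha,\beta)$. Substitute $t_W=\ell+y$ and $t_v=0$ for $v\notin W$. It suffices to replace each summand by a sum from $\Sigma(H,1,1)$ with the same left hand side and no larger right hand side.

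An edge $e$ now has right hand side $b_e=\beta_e-\ell(e\cap W)$. Here $b_e=1$ if $e\in E(H)$, and $b_e\ge|e\cap W|$ otherwise. So the replacement is immediate for the model inequalities and for the odd cycles of $H$.

Any other odd cycle $C$ gives $y(C\cap W)\le\lfloor b(C)/2\rfloor$. The edges of $C$ that lie in $H$ divide $C\cap W$ into paths. A path with $p$ vertices contributes $p-1$ to $b(C)$ through its edges, and at least 2 more through its two ends. It can be partitioned into $\lceil p/2\rceil\le(p+1)/2$ edges and singletons. The total cost is therefore at most $\lfloor b(C)/2\rfloor$. ■

Combined with [19], Theorem 5.8 contains the theorem of Gijswijt and Schrijver [12], because subgraphs of a graph without bad $K_4$ have no bad $K_4$.

### 5.3 Facets

In [15] it is suggested that wheel, web and other inequalities should carry over to stable multi-sets. The next theorem says exactly when a facet carries over, and that all non-trivial facets arise in this way.

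**Theorem 5.9** *Let $\pi t\le\pi_0$ have support $W$ and not be a positive multiple of a model inequality. It defines a facet of $T_{IP}$ if and only if $|W|\ge3$ and there is a level $(W,\ell)$ whose tight graph $H$ satisfies:*

*(i) $\pi_Wy\le\pi_0-\pi_W\ell$ defines a facet of $\mathrm{STAB}(H)$;*

*(ii) for every $u\notin W$, some stable set $S$ of $H$ has $\pi(S)=\pi_0-\pi_W\ell$ and $\beta_{uv}\ge\ell_v+2$ for all $v\in S\cap N(u)$.*

**Proof.** The polytope $T_{IP}$ is full-dimensional, as it contains 0 and all unit vectors.

Suppose first that the inequality defines a facet. Let $x$ be any half-integral maximizer of $\pi$ over $T_{LP}$, and put $U=F(x)$ and $I=V\setminus U$. By Lemmas 4.1(ii) and 5.5, the inequality is the sum of the valid inequalities
$$\pi_It_I\le\pi_Ix_I\qquad\text{and}\qquad\pi_Ut_U\le\pi_0-\pi_Ix_I.$$
Their supports are disjoint, so $\pi_I=0$ or $\pi_U=0$. In the latter case the facet inequality would be valid for $T_{LP}$, and hence a multiple of a model inequality. Therefore
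$$W\subseteq F(x)\quad\text{for every half-integral maximizer $x$.} \tag{5}$$

Fix such an $x$ and set its coordinates outside $W$ to zero. It remains optimal. Let $\ell=\lfloor x_W\rfloor$ and $H=H(W,\ell)$. By Lemma 5.5(ii), $\pi_W$ is a positive combination of the edges in some set $D\subseteq E(H)$.

Let $t$ be an integer point of the facet, and put $d=(t-\tau_x(t))_W$. Lemma 4.2 gives $d_v+d_w\le0$ on $E(H)$. Equality holds on $D$, because $\pi\tau_x(t)\le\pi_0$. The vector $\operatorname{sgn}(d)$ satisfies the same relations. So adding $\frac12\operatorname{sgn}(d)$ to $x_W$ gives a point of $B(x)$ that is again feasible, half-integral and optimal. By (5), $d=0$.

Thus every integer point of the facet has $t_W=\ell+\chi^S$ with $S$ stable in $H$. The projection of the facet to $\mathbb R^W$ has dimension $|W|-1$, which together with Lemma 5.5(i) gives (i). For $u\notin W$, the facet contains an integer point with $t_u\ge1$, which gives (ii). If $|W|\le2$, then $H$ is a single edge, and (i) makes the inequality a multiple of an edge inequality. So $|W|\ge3$.

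Conversely, assume the conditions. The first part of the proof, applied to $(H,1,1)$ and the facet in (i), shows that $\pi_W$ is edge-induced for $H$. So $\pi t\le\pi_0$ is valid by Lemma 5.5(i). Condition (i) provides $|W|$ affinely independent points of $T_{IP}$ that satisfy it with equality and vanish outside $W$. Condition (ii) provides one more point $\ell+\chi^S+e^u$ for each $u\notin W$. These $n$ points are affinely independent. ■

### 5.4 Complexity

For stable sets, integrality of the relaxation is just a test for bipartiteness. We show that it becomes hard as soon as bounds of 2 are allowed. Related hardness results are known for covering systems with two ones per column [6] and for $\{0,\frac12\}$-closures of general systems [1]. We use a contraction that is familiar from t-perfect graphs [11].

**Lemma 5.10** *Let $v$ have exactly two neighbors $u,w$ in $H$, and let these be non-adjacent. Let $H'$ arise by deleting $v$ and identifying $u$ and $w$ to a vertex $z$. Then $\operatorname{rk}(H')\le\operatorname{rk}(H)$.*

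**Proof.** Map $y'\in\mathrm{FRAC}(H')$ to $y\in\mathrm{FRAC}(H)$ by $y_u=y_w=y'_z$ and $y_v=1-y'_z$, keeping the other coordinates. Let $k=\operatorname{rk}(H)$. If $y'\in\mathrm{FRAC}(H')^{(k)}$, then $y\in\mathrm{STAB}(H)$ by (1). Both edges at $v$ are tight at $y$. So $y$ is a convex combination of stable sets containing both or neither of $u$ and $w$. Hence $y'\in\mathrm{STAB}(H')$. ■

**Theorem 5.11** *For every fixed $k\ge0$, it is NP-hard to distinguish instances with $\operatorname{rk}(T_{LP})>k$ from instances with $T_{LP}=T_{IP}$. Deciding whether $T_{LP}=T_{IP}$ is coNP-complete. Both statements hold for irreducible instances with maximum degree three and all bounds in $\{1,2\}$.*

**Proof.** Membership in coNP follows from Corollary 5.2.

Choose $m\ge3$ with $\operatorname{rk}(K_m)>k$. Replace each vertex of $K_m$ by a path on $2m-3$ vertices, and attach its $m-1$ edges to the distinct vertices in odd positions. The resulting graph $J$ has maximum degree at most three. If the edges of $J$ are replaced by paths of odd length, repeated contraction leads back to $K_m$. By Lemma 5.10, every such subdivision has rank greater than $k$.

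We encode satisfiability by paths with forbidden pairs, an idea of Gabow, Maheshwari and Osterweil [9]. A *basic block* is a path of length two. Its ends are its two *terminals*, and its middle vertex is a *marker*. Two blocks can be composed in two ways:

- *in series*, by identifying the second terminal of one with the first terminal of the other;
- *in parallel*, by identifying their first terminals, identifying their second terminals, and attaching a new pendant terminal to each of the two resulting vertices.

Every block is bipartite with maximum degree at most three. Its terminals have degree one and lie in the same color class. Its markers have degree two and are pairwise non-adjacent.

Let $\Phi$ be a formula in conjunctive normal form. By adding clauses $z\vee\neg z$, we may assume that every literal occurs. For each occurrence of a literal, take two basic blocks. Their markers $o$ and $o'$ form a *pair*. For each clause, compose the blocks of its markers $o$ in parallel. For each literal, compose the blocks of its markers $o'$ in series, and then compose the two chains of each variable in parallel. Finally, compose all clause and variable blocks in series and extend one terminal by an edge. Call the result $L$.

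All paths between the terminals of $L$ have odd length. Such a path selects an occurrence in each clause. It also selects one literal of each variable, which we regard as false. Hence a terminal-to-terminal path containing no pair exists if and only if $\Phi$ is satisfiable.

Replace every edge of $J$ by a copy of $L$, and join the two markers of each pair within each copy. This gives a graph $G$ of maximum degree three. Put $\alpha_v=2$ on markers, $\alpha_v=1$ elsewhere, and $\beta_{vw}=\max\{\alpha_v,\alpha_w\}$. Every vertex $v$ has a neighbor $w$ with $\alpha_w\ge\alpha_v$, so the instance is irreducible.

Suppose that $\Phi$ is satisfiable. In each copy of $L$, take a shortest terminal-to-terminal path containing no pair. It is an induced path. Let $W$ consist of the vertices of these paths, and put $\ell_v=\alpha_v-1$. Then $(W,\ell)$ is a level whose tight graph is a subdivision of $J$ by odd paths. By Theorem 5.1, $\operatorname{rk}(T_{LP})>k$.

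Suppose that $\Phi$ is unsatisfiable, and let $C$ be a cycle in any tight graph $H(W,\ell)$. Non-markers have $\ell_v=0$. So a marker with $\ell_o=0$ can be adjacent only to its partner in $H(W,\ell)$, and all markers on $C$ have $\ell_o=1$. Since pairs in $W$ satisfy $\ell_o+\ell_{o'}\le1$, the cycle contains no pair.

Therefore $C$ uses no edge $oo'$ and crosses no copy of $L$ from terminal to terminal. It stays inside one copy of $L$ and is even. All tight graphs are bipartite, and Theorem 5.1 gives $T_{LP}=T_{IP}$. ■

## 6 Concluding Remarks

The Chvátal closures, total dual integrality and facets for stable multi-sets can all be read off the stable set polytopes of the tight graphs. Table 1 places these results next to the earlier ones.

| Property | Earlier work | This paper |
|---|---|---|
| Rank 0 | odd cycle criterion [15], sufficient only | iff all tight graphs are bipartite; coNP-complete |
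| Rank at most 1 | if $G$ has no bad $K_4$ [12] | iff all tight graphs are t-perfect |
| Rank at most $k$ | none known to us for $k\ge2$ | iff all tight graphs have rank at most $k$ |
| Odd cycle system is TDI | if $G$ has no bad $K_4$ [12] | iff all tight graphs are strongly t-perfect |
| Non-trivial facets | cycles and cliques [15, 16] | all are translates of stable set facets, with exact conditions |
| Reduction to unit cubes | integer hull [8, 13, 14] | every Chvátal closure |

Table 1: Earlier and new results for stable multi-sets

Theorem 5.1 does not describe the graphs of rank at most $k$ themselves. For $k\ge1$ this is a question about ordinary stable sets, and any answer to it now transfers to arbitrary bounds. Another direction is to replace Chvátal–Gomory cuts by split cuts. The proof of Theorem 4.4 rounds a single objective function, and we do not know whether the theorem holds for iterated split closures.
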